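# CONSISTENT NONLINEAR REGRESSION UNDER WU'S CONDITION ALONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wu showed that the parameter of a nonlinear regression can be estimated consistently only if distinct regression sequences are infinitely far apart in $\ell^2$. This paper proves the converse whenever any two of the sequences cross finitely often. The parameter space may be infinite dimensional, the errors need only a second moment bound, and there are no Lipschitz, entropy or growth conditions. The converse is also proved for tame functions of one covariate under every design. The separable Banach spaces of functions in which it holds for all models and all designs are characterized by a chain condition on zero sets. The estimator minimizes a weighted sum of squares. Examples show that ordinary least squares can fail, and that an arbitrarily slow increase in the number of crossings can defeat every estimator.

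2020 *Mathematics Subject Classification*. Primary 62J02. Secondary 62F12, 62G20.

Key words and phrases. Nonlinear regression, consistency, weighted least squares, second moments, sign changes, quasi-analytic classes.

## 1. INTRODUCTION

Let observations be generated by

$$y_i=f_i(\theta_0)+u_i\qquad\text{for } i=1,2,\dots,\quad\text{with }\theta_0\in\Theta. \tag{1}$$

The index set $\Theta$ is a compact metric space, and each $f_i$ is a known continuous function on $\Theta$. Write $y$, $u$ and $f(\theta)$ for the infinite sequences, truncated to $n$ terms when the context requires it, and $|\cdot|$ for the Euclidean norm. The letter $h$ always denotes a deterministic sequence with finitely many nonzero terms. With $\mathbb P$ standing for both probability and expectation, the only assumption about the errors is that, for some unknown finite $\sigma$,

$$\mathbb P(h'u)^2\le\sigma^2|h|^2\qquad\text{for every }h. \tag{2}$$

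Independent centered errors with bounded variances satisfy (2). So do martingale differences with bounded variances, and centered stationary sequences with a bounded spectral density.

Accuracy is measured by a continuous pseudometric $d$ on $\Theta$. It may be the metric of $\Theta$, or it may ignore a nuisance part of the parameter. Put

$$\kappa_n(s,t)^2:=\sum\nolimits_{i\le n}\big(f_i(s)-f_i(t)\big)^2,$$

and call the pair $(s,t)$ *divergent* if $\kappa_n(s,t)\to\infty$. *Wu's condition* is the requirement that

$$\text{every pair with } d(s,t)>0 \text{ is divergent.} \tag{3}$$

For normal errors, Theorems 1 and 2 of Wu (1981) take the following form.

**Theorem 1.** *Suppose the $u_i$ are independent $N(0,\sigma^2)$, with $\sigma>0$.*

(i) *If some estimator is consistent in probability at every $\theta_0$, then (3) holds.*

(ii) *If $\Theta$ is finite and (3) holds, then the least squares estimator (LSE) is strongly consistent.*

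In linear regression, condition (3) is also sufficient (Drygas 1976; Lai, Robbins and Wei 1979). The question left by Wu's work is how far the sufficiency extends to nonlinear models.

The standard consistency theorems ask for more than (3). Jennrich (1969) needed $\kappa_n^2$ to grow like $n$. Wu's main theorem ties the growth of $\kappa_n$ to Lipschitz constants for the $f_i$, and Lai (1994) and Skouras (2000) imposed related restrictions in stochastic regression. Van de Geer (1990) used entropy bounds and subgaussian errors. Pollard and Radchenko (2006) combined entropy and Lipschitz bounds to work with two moments. Their motivating case was Wu's model

$$f_i(\lambda,\mu)=\lambda i^{-\mu}, \tag{4}$$

for which $\kappa_n^2$ can grow as slowly as $\log n$ when $\mu=1/2$. Jacob (2010) sought to remove growth restrictions for Lipschitz models. However, Proposition 1 below shows that divergence and smoothness of each $f_i$ cannot by themselves make the LSE consistent.

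A separate literature asks when pairwise singular distributions can be told apart simultaneously (Mauldin, Preiss and von Weizsäcker 1983). The closest work is that of Lev, Peled and Peres (2015), on normal errors. They showed that (3) suffices for exact recovery of the signal when $\Theta$ is countable, but not in general. For uncountable $\Theta$ they gave sufficient conditions based on volume growth.

We prove that (3) needs no quantitative supplement in several large classes of models. Say that Wu's condition is *decisive* for a model if the following holds for every $d$ that satisfies (3). There are nonnegative definite $n\times n$ matrices $W_n(\theta)$, continuous in $\theta$, and integers $n_1<n_2<\cdots$, such that every choice of

$$\widetilde\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\ \big(y-f(\theta)\big)'W_n(\theta)\big(y-f(\theta)\big) \tag{5}$$

satisfies

$$\mathbb P\Big\{\sup_{n\ge n_k}d(\widetilde\theta_n,\theta_0)>1/k\Big\}\le 2^{1-k}\sigma^2\qquad\text{for all }k. \tag{6}$$

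The $W_n$ and $n_k$ must not depend on $\theta_0$, on $\sigma$, or on the error distribution subject to (2). For such a model, either no estimator is consistent even with normal errors, or (5) is strongly and uniformly consistent under (2).

Theorem 2 shows that Wu's condition is decisive whenever each difference $f(s)-f(t)$ changes sign finitely often. Neither the number of changes nor the time of the last one need be bounded. More generally, decisiveness can fail only if uncountably many regression sequences all oscillate around one another.

Theorem 3 treats one real covariate under an arbitrary design, bounded or not. It covers all models built from rational functions, exponentials, logarithms and real powers.

Theorem 4 allows any covariate space and gives an exact criterion. In a separable Banach space of functions, Wu's condition is decisive for all models and designs if and only if decreasing sequences of zero sets stabilize. Among the Denjoy–Carleman smoothness classes on a cube, this happens precisely for the quasi-analytic ones.

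The proofs do not use a maximal inequality. A separation argument in Section 2 shows that, if suitable weights do not exist, then one random sequence can pass for a noisy version of each of two random regression sequences that diverge from each other. At an extreme point of the set of such joint distributions, the two random parameters have no nontrivial event in common. Section 3 uses the absence of oscillation to construct such an event. Section 4 contains the examples.

Several ingredients have precedents. The separation argument is the duality behind sharp Chebyshev inequalities (Isii 1962); compare Theorem 3.2 of Lev, Peled and Peres. Weights that vary with $\theta$ appear in Hansen, Heaton and Yaron (1996). The hypothesis of Theorem 2 was suggested by the thin Borel orders of Harrington, Marker and Shelah (1988). The averaging step in Theorem 4 reflects the familiar adequacy of two-point comparisons for convex classes (Donoho 1994).

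> **Remark.** The results are qualitative. The weights come from a separating hyperplane, and no bound on $n_k$ is asserted.

## 2. WEIGHTED SUMS OF SQUARES

Write $(s,t,z)$ for the coordinates on $\Theta\times\Theta\times\mathbb R^{\mathbb N}$, which carries the product topology.

**Definition 1.** *For $0<M<\infty$, an $M$-confusion is a probability measure $\Gamma$ on this space such that, for every $h$, almost surely,*

$$\Gamma\Big[\big(h'(z-f(s))\big)^2\,\Big|\,s\Big]\le M|h|^2\quad\text{and}\quad\Gamma\Big[\big(h'(z-f(t))\big)^2\,\Big|\,t\Big]\le M|h|^2. \tag{7}$$

*For compact $K\subseteq\Theta^2$, let $\mathcal C(K,M)$ be the set of $M$-confusions with $\Gamma\{(s,t)\in K\}=1$. The model is rigid if $\mathcal C(K,M)$ is empty for every $M$ and every compact set $K$ of divergent pairs.*

By the triangle inequality, each $M$-confusion satisfies

$$\Gamma\big(h'(f(s)-f(t))\big)^2\le 4M|h|^2. \tag{8}$$

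**Lemma 1.** *Let $K$ be a compact subset of $\Theta^2$.*

(i) *If $\mathcal C(K,M)$ is nonempty, it contains a $\Gamma$ that is ergodic, in the sense that $\Gamma\{s\in E\}\in\{0,1\}$ for every Borel set $E$ with $1_E(s)=1_E(t)$ almost surely.*

(ii) *If $K$ is symmetric and $\mathcal C(K,M)$ is empty, there are an $n$ and a continuous family $W(\theta)$ of nonnegative definite $n\times n$ matrices of trace one for which $S(\theta,z):=(z-f(\theta))'W(\theta)(z-f(\theta))$ satisfies*

$$\max\big(S(s,z),S(t,z)\big)>M\qquad\text{for all }(s,t)\in K\text{ and all }z\in\mathbb R^n. \tag{9}$$

*Proof.* We may assume $K$ is nonempty. Let $c$ range over a countable set, containing the constant $1$, that is uniformly dense in the nonnegative continuous functions on $\Theta$. Let $h$ have rational entries. Enumerate as $\phi_1,\phi_2,\dots$ all the functions

$$c(s)\Big[\big(h'(z-f(s))\big)^2-M|h|^2\Big]\quad\text{and}\quad c(t)\Big[\big(h'(z-f(t))\big)^2-M|h|^2\Big],$$

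and write $c_j$ and $h_j$ for the ingredients of $\phi_j$.

Condition (7) is equivalent to $\Gamma\phi_j\le0$ for all $j$. Indeed, the inequalities with $c=1$ make each $z_i$ square integrable. The other inequalities then extend by approximation to all $h$ and all bounded nonnegative Borel $c$.

Each $\phi_j$ is continuous and bounded below, so $\Gamma\mapsto\Gamma\phi_j$ is weakly lower semicontinuous. The bounds $\Gamma(z_i-f_i(s))^2\le M$ give tightness. Thus $\mathcal C(K,M)$ is convex and weakly compact.

For (i), let $\Gamma$ be an extreme point, which exists by the Krein–Milman theorem. Suppose $\{s\in E\}$ and $\{t\in E\}$ agree almost surely and have probability strictly between $0$ and $1$. Conditioning on that event, or on its complement, preserves both inequalities in (7). Then $\Gamma$ is a mixture of two different members of $\mathcal C(K,M)$, a contradiction.

For (ii), suppose first that for each $k$ some probability measure $\Gamma_k$ on $K\times\mathbb R^{\mathbb N}$ has $\Gamma_k\phi_j\le1/k$ for all $j\le k$. For each $i$, the second moment of $z_i$ is then bounded for large $k$. The sequence $\{\Gamma_k\}$ is therefore tight, and any limit point belongs to $\mathcal C(K,M)$, which was assumed empty.

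Consequently there is a $k$ for which the convex hull of the range of $(\phi_1,\dots,\phi_k)$ on $K\times\mathbb R^{\mathbb N}$ misses $(-\infty,1/k]^k$. A separating hyperplane in $\mathbb R^k$ provides nonnegative $\lambda_j$ summing to one with

$$\sum\nolimits_{j\le k}\lambda_j\phi_j(s,t,z)\ge1/k\qquad\text{on }K\times\mathbb R^{\mathbb N}.$$

Choose $n$ so that $h_1,\dots,h_k$ are supported by $\{1,\dots,n\}$, and put

$$Q(\theta):=\sum\nolimits_{j\le k}\lambda_jc_j(\theta)h_jh_j'+(2kMn)^{-1}I_n.$$

Add the inequalities at $(s,t,z)$ and $(t,s,z)$. The multiple of $I_n$ costs at most $1/k$, leaving

$$\sum_{\theta=s,t}\Big[(z-f(\theta))'Q(\theta)(z-f(\theta))-M\operatorname{trace}Q(\theta)\Big]\ge1/k.$$

At least one summand is positive. Take $W(\theta)=Q(\theta)/\operatorname{trace}Q(\theta)$. $\square$

The *difference model* has index set $\Theta^2$ and regression sequences $f(a)-f(b)$.

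**Corollary 1.** *If the model is rigid, then Wu's condition is decisive. If the difference model is rigid, then Wu's condition is decisive with matrices $W_n$ that do not depend on $\theta$.*

*Proof.* Under (3), the set $K_k:=\{(s,t):d(s,t)\ge1/k\}$ is a compact symmetric set of divergent pairs. Apply Lemma 1(ii) with $M=2^k$, obtaining a sample size $n_k$ and a criterion $S_k$. By padding matrices with zeros, we may assume that $n_k$ increases strictly. Use $S_k$ in (5) when $n_k\le n<n_{k+1}$.

The weight matrix has trace one, so its spectral decomposition and (2) give $\mathbb P S_k(\theta_0,y)\le\sigma^2$. Outside an event of probability at most $2^{-k}\sigma^2$, every minimizer therefore has

$$S_k(\widetilde\theta_n,y)\le S_k(\theta_0,y)\le2^k.$$

By (9), the pair $(\widetilde\theta_n,\theta_0)$ then lies outside $K_k$. Sum over $k,k+1,\dots$ to get (6).

For the second assertion, fix a point $o$ in $\Theta$. Apply Lemma 1(ii) to the difference model with $M=4\cdot2^k$. Let $K$ consist of the pairs $\big((a,b),(o,o)\big)$ with $(a,b)\in K_k$, together with their reversals. At $z=f(a)-f(b)$, inequality (9) says that the single matrix $W=W(o,o)$ satisfies

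$$\big(f(a)-f(b)\big)'W\big(f(a)-f(b)\big)>4\cdot2^k\qquad\text{on }K_k.$$

The triangle inequality for the seminorm defined by $W$ now gives (9) for the original model, with $M=2^k$. Continue as before. $\square$

> **Remark.** Whether (9) can be achieved at sample size $n$ depends only on $f_1,\dots,f_n$. One may move to the next $k$ as soon as it can, so the future design need not be known.

> **Remark.** Suppose $\Theta$ is merely an increasing union of compact sets $\Theta_k$, each giving a rigid model. At stage $k$, construct the weights on $\Theta_k$ and minimize over $\Theta_k$. Then (6) holds as soon as $\theta_0\in\Theta_k$. All the strong consistency assertions below thereby extend to such index sets.

## 3. CONSISTENCY THEOREMS

### 3.1. Models without oscillation

Say that $s$ and $t$ *oscillate* if the positive part and the negative part of $f(s)-f(t)$ both have infinite sums of squares.

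**Theorem 2.** *Suppose $\Theta$ has no uncountable subset in which every two distinct points oscillate. Then Wu's condition is decisive. In particular, it is decisive if each difference $f(s)-f(t)$ changes sign finitely often.*

The key step is stated in a form that will also serve for Theorem 3. Given sets of indices $J_1\supseteq J_2\supseteq\cdots$, write

$$a\preceq b\quad\text{if}\quad\sum\nolimits_{i\in J_k}\Big(\big(f_i(a)-f_i(b)\big)^+\Big)^2<\infty\ \text{ for some }k. \tag{10}$$

This relation is reflexive, transitive and Borel. Write $a\sim b$ if both $a\preceq b$ and $b\preceq a$. Call $a$ and $b$ incomparable if neither holds.

**Lemma 2.** *Let $\Gamma$ be an ergodic confusion. Then either $s\sim t$ almost surely under $\Gamma$, or there is a probability measure $\nu$ on $\Theta$ for which $\nu\otimes\nu$ almost all pairs are incomparable.*

*Proof.* Let $\pi$ be the average of the distributions of $s$ and $t$. Define Borel functions

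$$\ell(a):=\pi\{\theta:\theta\preceq a\}\qquad\text{and}\qquad r(b):=\pi\{\theta:b\preceq\theta\}.$$

We claim that

$$\ell(a)>0\ \text{ and }\ r(b)>0\quad\text{imply}\quad b\preceq a. \tag{11}$$

Suppose $b\preceq a$ fails. For each $k$ we can restrict $(f(b)-f(a))^+$ to a finite subset of $J_k$ to get a vector $v_k$ with $|v_k|\ge2^k$. Then $h_k:=v_k/|v_k|^2$ is nonnegative and supported by $J_k$, with

$$|h_k|\le2^{-k}\qquad\text{and}\qquad h_k'\big(f(b)-f(a)\big)=1.$$

Consider the Borel set

$$E:=\Big\{\theta:\limsup_k h_k'\big(f(\theta)-f(a)\big)\le0\Big\}.$$

By (8), the sum $\sum_k\big(h_k'(f(s)-f(t))\big)^2$ has finite expectation under $\Gamma$. Its terms tend to zero almost surely, whence $1_E(s)=1_E(t)$ almost surely. Ergodicity forces $\pi E\in\{0,1\}$.

If $\theta\preceq a$, then nonnegativity of $h_k$ and the Cauchy–Schwarz inequality give $h_k'(f(\theta)-f(a))\le C_\theta|h_k|$ for large $k$, with $C_\theta$ finite. Thus $\theta\in E$. Similarly, if $b\preceq\theta$ then, for large $k$,

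$$h_k'\big(f(\theta)-f(a)\big)=1-h_k'\big(f(b)-f(\theta)\big)\ge1-C_\theta|h_k|,$$

so that $\theta\notin E$. It follows that $\ell(a)\le\pi E\le1-r(b)$. Either $\ell(a)$ or $r(b)$ must vanish, which proves (11).

By (11), any two points of $R:=\{\ell>0,\ r>0\}$ are equivalent. If $\pi R=1$, the first alternative holds. Otherwise one of the sets $\{\ell=0\}$ and $\{r=0\}$ has positive $\pi$ measure. Let $\nu$ be $\pi$ conditioned on that set. Fubini's theorem gives $\nu\otimes\nu\{(a,b):a\preceq b\}=0$, and the second alternative follows by symmetry. $\square$

*Proof of Theorem 2.* By Corollary 1 it is enough to prove rigidity. If rigidity fails, Lemma 1(i) supplies an ergodic confusion under which $(s,t)$ is almost surely divergent.

Apply Lemma 2 with $J_k=\mathbb N$ for all $k$. Equivalence now means that the pair is not divergent, so the first alternative is excluded. Incomparability means oscillation. Thus $\nu\otimes\nu$ almost all pairs oscillate, for some $\nu$. If every difference changes sign finitely often, this is already a contradiction.

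In general, $\nu$ has no atoms, because no point oscillates with itself. Hence $(\Theta,\nu)$ is Borel isomorphic to $[0,1]$ with Lebesgue measure (Kechris 1995, Theorem 17.41). Mycielski (1967) proved that, for each Lebesgue null subset of $[0,1]^2$, there is a nonempty perfect subset of $[0,1]$ whose pairs of distinct points all avoid the null set. We obtain an uncountable subset of $\Theta$ in which every two distinct points oscillate, contrary to hypothesis. $\square$

### 3.2. One covariate with an arbitrary design

For the rest of the section, $f_i(\theta)=F(x_i,\theta)$, where $F(x,\cdot)$ is continuous for each $x$ in a set $\mathcal X$. A *design* is any sequence $\{x_i\}$ in $\mathcal X$, with repetitions allowed.

Call a function on an interval *tame* if the removal of finitely many points leaves intervals on each of which the function is either identically zero, or continuous and nowhere zero. An arbitrary design can visit the positive and negative pieces of a tame function infinitely often, so Theorem 2 does not apply directly.

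**Theorem 3.** *Let $\mathcal X$ be an interval of the real line. Suppose $F(\cdot,s)-F(\cdot,t)$ is tame for all $s$ and $t$. Then Wu's condition is decisive for every design. If all finite linear combinations of the functions $F(\cdot,\theta)$ are tame, the matrices $W_n$ can be chosen not to depend on $\theta$.*

*Proof.* We prove rigidity. The second assertion then follows by applying the same argument to the difference model. After the change of variable $x\mapsto\arctan x$, we may assume $\mathcal X$ is bounded.

Let $D$ be the closed set of points all of whose neighborhoods contain $x_i$ for infinitely many $i$. Choose a countable set $D_0$ that contains every design point, a dense subset of $D$, and the finite endpoints of all components of $\mathbb R\setminus D$.

For each $\xi$ in $D_0$, consider three choices for $J_k$ in (10):

$$\{i:\xi<x_i<\xi+1/k\},\qquad\{i:\xi-1/k<x_i<\xi\},\qquad\{i:x_i=\xi\}.$$

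A tame function has constant sign, possibly zero, on a small enough interval to either side of $\xi$. None of the three relations, therefore, has any incomparable pairs.

Let $\Gamma$ be an ergodic confusion, and put $g:=F(\cdot,s)-F(\cdot,t)$. Countably many applications of Lemma 2 show that, almost surely, every $\xi$ in $D_0$ has the property

$$\sum\nolimits_{i:\,|x_i-\xi|<\epsilon}g(x_i)^2<\infty\qquad\text{for some }\epsilon>0. \tag{12}$$

Fix such a $g$. Property (12) is trivial for $\xi\notin D$. Suppose $\xi\in D\setminus D_0$. Then $\xi$ is not a design point, and it is a limit from each side of points of $D\cap D_0$.

If $g$ were continuous and nowhere zero on some interval $(\xi,\xi+\epsilon)$, it would be bounded away from zero near a point of $D\cap D_0$. That would violate (12) at that point. By tameness, $g$ must vanish on an interval to the right of $\xi$. The same holds on the left, so (12) holds at $\xi$.

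Thus (12) holds throughout the compact closure of $\mathcal X$. A finite subcover gives $\sum_ig(x_i)^2<\infty$. No ergodic confusion is carried by divergent pairs, and rigidity follows from Lemma 1(i). $\square$

> **Remark.** Every function of one variable that is definable in an o-minimal structure on the real field is tame: it is piecewise continuous, and its zero set is a finite union of points and intervals (van den Dries 1998, Chapter 3). The real exponential field is o-minimal (Wilkie 1996). Theorem 3 therefore applies, with weights free of $\theta$, to sums of exponentials or powers, rational models, logistic and Gompertz curves, and continuous splines with free knots.

### 3.3. An exact criterion for linear classes

Now let $\mathcal X$ be any set. By a *function space* we mean a separable Banach space of real functions on $\mathcal X$ in which each point evaluation is continuous. Call it *Noetherian* if, for every sequence $g_1,g_2,\dots$ of its members, the sets

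$$Z_j:=\{x\in\mathcal X:g_1(x)=\dots=g_j(x)=0\}$$

are the same for all large $j$.

A *model in* a class $V$ of functions is one with $F(\cdot,\theta)\in V$ for each $\theta$. Its dependence on $\theta$ can be arbitrarily nonlinear.

**Theorem 4.** *Let $V$ be the union of function spaces $V_1\subseteq V_2\subseteq\cdots$, which may all be the same. The following are equivalent.*

(i) *Each $V_r$ is Noetherian.*

(ii) *For every model in $V$ and every design, Wu's condition is decisive, with matrices $W_n$ that do not depend on $\theta$.*

(iii) *For every model in $V$ with $\Theta=[0,1]$, and every design under which all pairs of distinct points are divergent, some estimator of $\theta$ is consistent in probability when the errors are independent $N(0,1)$.*

The Noetherian property concerns only exact zeros. Completeness turns it into a statement about sums of squares.

**Lemma 3.** *Let $(B,\|\cdot\|)$ be a Noetherian function space. For every design, the subspace $N:=\{g\in B:\sum_ig(x_i)^2<\infty\}$ is closed in $B$.*

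*Proof.* For a set $A$ of indices, write $|g|_A^2:=\sum_{i\in A}g(x_i)^2$. If $|g|_{\mathbb N}\le C\|g\|$ on $N$ for some constant $C$, then $N$ is closed by Fatou's lemma. Suppose there is no such $C$.

Then $N$ contains functions $v$ with $|v|_{\mathbb N}=1$ and $\|v\|$ arbitrarily small. We can choose functions $v_k$ and consecutive finite blocks of indices $A_k$ with

$$\|v_k\|\le2^{-k},\qquad|v_k|_{\mathbb N}=1,\qquad|v_k|_{\mathbb N\setminus A_k}\le2^{-k-3}.$$

At each step, first take $\|v_k\|$ so small that $v_k$ is negligible on the earlier blocks. Then make $A_k$ so long that $v_k$ is negligible beyond it.

We have $|v_k|_{A_k}\ge15/16$. By Minkowski's inequality, the function $x\mapsto\sum_{l\ne k}|v_l(x)|$ has $|\cdot|_{A_k}$ norm at most $1/8$. Hence there is a design point $\xi_k$ at which

$$|v_k(\xi_k)|>2\sum\nolimits_{l\ne k}|v_l(\xi_k)|.$$

Define an operator $T$ on $\ell^\infty$ by

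$$(Tc)_k:=\sum\nolimits_lc_l\,v_l(\xi_k)/v_k(\xi_k).$$

It differs from the identity by at most $1/2$ in norm, so it is invertible. Let $e_j$ be the $j$th unit sequence. The series $g_j:=\sum_l(T^{-1}e_j)_l\,v_l$ converges in $B$, and $g_j(\xi_k)$ is nonzero exactly when $k=j$. Thus $\xi_j\in Z_{j-1}\setminus Z_j$ for every $j\ge2$, contradicting the Noetherian property. $\square$

*Proof of Theorem 4.* Assume (i). The difference model of a model in $V$ is also in $V$. By Corollary 1, assertion (ii) will follow if every model in $V$ is rigid.

Let $\Gamma$ be an $M$-confusion, and put $\Delta:=f(s)-f(t)$. Let $B_r$ be the quotient of $V_r$ by the functions that vanish at all design points. It is a separable Banach space, continuously injected into $\mathbb R^{\mathbb N}$. By the Lusin–Souslin theorem (Kechris 1995, Theorem 15.1), the injection takes Borel sets to Borel sets. Thus $\{\Delta\in B_r\}$ is an event, on which $\Delta$ is a measurable random element of $B_r$. These events cover the sample space.

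By Lemma 3, the subspace $N_r:=B_r\cap\ell^2$ is closed in $B_r$. Let $L$ be a continuous linear functional on $B_r$ that vanishes on $N_r$. For a finite $C$, define

$$A:=\{\Delta\in B_r,\ \|\Delta\|\le C,\ L\Delta>0\}.$$

The Bochner integral $m:=\Gamma(\Delta1_A)$ belongs to $B_r$. By (8), $|h'm|\le2\sqrt M\,|h|$ for every $h$, so $m$ also belongs to $\ell^2$. Consequently

$$0=Lm=\Gamma\big((L\Delta)1_A\big),$$

which forces $\Gamma A=0$. Let $C$ tend to infinity and repeat the argument with $-L$, to conclude that $L\Delta=0$ almost surely on $\{\Delta\in B_r\}$.

The quotient $B_r/N_r$ is a separable Banach space, so countably many such functionals have $N_r$ as their common kernel. Hence $\Delta\in\ell^2$ almost surely, and the model is rigid.

Clearly (ii) implies (iii).

Finally, suppose some $V_r$ is not Noetherian. After discarding redundant functions, we have $g_j\in V_r$ and points $\xi_j\in Z_{j-1}\setminus Z_j$, where $Z_0:=\mathcal X$. Then $g_j(\xi_j)\ne0$, and $g_j(\xi_l)=0$ for $l>j$. Triangular elimination gives linear combinations $v_j$ of $g_1,\dots,g_j$ with $v_j(\xi_l)=1\{j=l\}$.

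Proposition 2 below, whose proof does not depend on this section, provides continuous functions $\beta_j:[0,1]\to[0,1]$ that satisfy Wu's condition but admit no consistent estimator. Choose positive integers $m_j\ge4^j\|v_j\|^2$, and define

$$F(\cdot,\theta):=\sum\nolimits_jm_j^{-1/2}\beta_j(\theta)\,v_j.$$

The series converges in $V_r$, uniformly in $\theta$. Let the design repeat $\xi_j$ exactly $m_j$ times, for $j=1,2,\dots$ in turn.

The $j$th block contributes $(\beta_j(s)-\beta_j(t))^2$ to $\kappa_n(s,t)^2$, so all pairs of distinct points diverge. With $N(0,1)$ errors, the block sums divided by $\sqrt{m_j}$ are sufficient statistics, and they are independent $N(\beta_j(\theta),1)$. A consistent estimator would thus yield a consistent randomized estimator in the model of Proposition 2. Therefore (iii) fails. $\square$

To apply the Theorem to smoothness classes, let $1=w_0\le w_1\le\cdots$ be logarithmically convex, with $\sup_{k\ge1}(w_{k+1}/w_k)^{1/k}<\infty$. The Denjoy–Carleman class $C\{w\}$ on $\mathcal X=[0,1]^p$ consists of the restrictions of smooth functions $g$ that satisfy

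$$|\partial^\alpha g|\le C^{|\alpha|+1}\,\alpha!\,w_{|\alpha|}\qquad\text{for all multi-indices }\alpha$$

on a neighborhood of the cube. The constant and the neighborhood may depend on $g$. The choice $w_k\equiv1$ gives the real analytic functions.

**Corollary 2.** *Wu's condition is decisive for every model in $C\{w\}$ and every design in $[0,1]^p$ if and only if*

$$\sum\nolimits_k\frac{w_k}{(k+1)\,w_{k+1}}=\infty. \tag{13}$$

*In particular, it is decisive whenever each $F(\cdot,\theta)$ is real analytic on the cube.*

*Proof.* Consider the smooth functions on $[-1/r,1+1/r]^p$ for which the norm

$$\sum\nolimits_\alpha\frac{\sup|\partial^\alpha g|}{r^{|\alpha|}\,\alpha!\,w_{|\alpha|}}$$

is finite. They form a closed subspace of an $\ell^1$ sum of separable Banach spaces. Let $V_r$ consist of their restrictions to $\mathcal X$, with the quotient norm. These function spaces increase to $C\{w\}$.

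Under (13), Bierstone and Milman (2004, Theorem 6.1) proved the following. On an open set, a decreasing sequence of common zero sets of finitely many functions of the class is eventually constant on each compact subset. Each $V_r$ is therefore Noetherian.

If (13) fails, the class on the line contains a nonzero function $g$ with compact support (Rudin 1987, Theorems 19.10 and 19.11). Translate it so that its support begins at $0$. Regard $g(\cdot-1/(j+1))$, for $j\ge1$, as functions of the first coordinate on the cube. They all lie in one $V_r$, and their sets $Z_j$ decrease strictly. In both cases, Theorem 4 completes the proof. $\square$

## 4. ANALYSIS OF THREE EXAMPLES

### 4.1. Wu's example and its relatives

Extend (4) to

$$f_i(\theta)=\sum\nolimits_{j\le q}\lambda_j\,i^{-\mu_j}\qquad\text{with }\lambda_j\ne0\text{ and }\mu_1<\dots<\mu_q\le1/2,$$

where $q$ is also unknown. The index set is an increasing union of compact sets. The difference between two distinct members is asymptotic to $c\,i^{-\mu}$, for some $c\ne0$ and $\mu\le1/2$. It is eventually of one sign and is not square summable.

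Theorem 2, with the second Remark after Corollary 1, gives strongly consistent estimates of $q$ and of all the coefficients and exponents under (2). No separation of the exponents is needed, and the borderline value $1/2$ requires no special treatment. By Theorem 3, the times $i$ may be replaced by any positive design points for which (3) holds.

> **Remark.** The estimator (5) can also start a local analysis. Suppose the model is rigid, $\Theta$ is a compact subset of a Euclidean space, and (3) holds for the Euclidean metric. For $n_k\le n<n_{k+1}$, let $\theta_n^*$ minimize the ordinary sum of squares within distance $2/k$ of $\widetilde\theta_n$. It is strongly consistent, and eventually it fits as well as every point within $1/k$ of $\theta_0$.
>
> Suppose $\theta_0$ is an interior point satisfying the local conditions (i)–(vi) of Theorem 4 of Pollard and Radchenko (2006), with their scaling constants $\gamma_n$. Those conditions give $\kappa_n(\theta,\theta_0)=O(\gamma_n|\theta-\theta_0|)$ near $\theta_0$. Inequality (9) gives $\kappa_n^2>2^k$ at distance $1/k$. Hence $\gamma_n/k\to\infty$. Their proof uses only consistency, and comparison of the fit with that at $\theta_0$ and at one point within $O_p(1/\gamma_n)$ of $\theta_0$. Their asymptotic linear expansion therefore holds for $\theta_n^*$.

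### 4.2. Failure of ordinary least squares

The weights in (5) cannot be dropped, even for an elementary model with one parameter. Put $g_1=g_2=0$ and $g_i=(i\log i\,\log\log i)^{-1/2}$ for $i\ge3$.

**Proposition 1.** *Let $f_i(\theta)=\theta\exp(-\theta^2i)+\theta g_i$ on $\Theta=[0,1]$. Every pair of distinct points is divergent, and every difference changes sign finitely often. Nevertheless, with independent $N(0,1)$ errors, the LSE converges in probability to $0$ whatever the value of $\theta_0$.*

*Proof.* Write $b_i(\theta):=\theta\exp(-\theta^2i)$. Comparison of sums with integrals gives

$$\sum\nolimits_ib_i(\theta)^2\le1/2\qquad\text{and}\qquad G_n:=\sum\nolimits_{i\le n}g_i^2\sim\log\log\log n.$$

For $s\ne t$ we have $f_i(s)-f_i(t)\sim(s-t)g_i$, which proves the first two assertions.

Now truncate all sequences at $n$. Uniformly in $\theta$,

$$|y-f(\theta)|^2-|u|^2=-2u'b(\theta)+O_p(G_n). \tag{14}$$

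For $\theta\ge\epsilon>0$ we have $|u'b(\theta)|\le\sum_i|u_i|\exp(-\epsilon^2i)=O_p(1)$. Thus (14) is of order $O_p(G_n)$ uniformly on $[\epsilon,1]$.

Consider the points $\theta_k=4^{-k}$ with $k\ge1$ and $16^k\le n$. If $l>k$ and $i\le16^k$, then $b_i(\theta_k)\ge\theta_k/e$ and $b_i(\theta_l)\le\theta_k/4$. Hence

$$|b(\theta_k)-b(\theta_l)|\ge e^{-1}-1/4>0.$$

The number of these points is of order $\log n$. Sudakov's inequality gives

$$\mathbb P\max_ku'b(\theta_k)\ge c\sqrt{\log\log n}$$

for some $c>0$ and all large $n$. By the Gaussian Poincaré inequality, the maximum has variance at most $1/2$. Both inequalities can be found in Boucheron, Lugosi and Massart (2013).

Because $G_n=o(\sqrt{\log\log n})$, the minimum of (14) is below $-c\sqrt{\log\log n}$ with probability tending to one. The probability that it is attained in $[\epsilon,1]$ therefore tends to zero. $\square$

### 4.3. Failure of every estimator

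Finiteness of the number of crossings cannot be relaxed to any rate of growth. The construction is a continuous version of a path hidden in a tree (Arias-Castro, Candès, Helgason and Zeitouni 2008). The second moment calculation follows Lev, Peled and Peres (2015, Theorem 3.1).

**Proposition 2.** *Let $H$ be a nondecreasing function that tends to infinity. There are continuous functions $\beta_i:[0,1]\to[0,1]$ such that the model $f_i=\beta_i$ has the following properties.*

(i) *Every pair of distinct points is divergent.*

(ii) *For $s\ne t$ and all large $n$, the first $n$ terms of $f(s)-f(t)$ change sign at most $H(\kappa_n(s,t)^2)$ times.*

(iii) *With independent $N(0,\sigma^2)$ errors, for any $\sigma>0$, no estimator of $\theta$ is consistent in probability at every $\theta_0$, even if randomization is allowed.*

*Proof.* Choose positive integers $a_j$ with $H(a_j)\ge4(j+1)$. Put $A_j:=a_1+\dots+a_j$, and choose increasing integers $N_j\ge8^j\exp(jA_j)$. Arrange the $\beta_i$ in successive levels. Level $j$ lists the functions

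$$\theta\mapsto\big(1-|N_j\theta-l|\big)^+\qquad\text{for }l=0,1,\dots,N_j,$$

each repeated $a_j$ times in a row. At any $\theta$, at most two values of $l$ give nonzero terms, and those terms sum to one.

If $|s-t|\ge2/N_j$, then $f(s)$ and $f(t)$ have disjoint supports in level $j$, which contributes at least $a_j$ to $\kappa_n(s,t)^2$. This proves (i).

In each level, at most four values of $l$ give a nonzero difference. For $n$ in level $j+1$, with $j$ large, the number of sign changes is therefore at most $4(j+1)\le H(a_j)\le H(\kappa_n(s,t)^2)$. This proves (ii).

For (iii), let $\mathbb P_0$ denote the distribution of pure noise. Let $L_1$ and $L_2$ be the likelihood ratios of the first $n$ observations, relative to $\mathbb P_0$, under the uniform priors on $[0,1/3]$ and $[2/3,1]$. They depend on disjoint sets of observations, because $2/N_j<1/3$. They are therefore independent under $\mathbb P_0$.

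Level $j$ contributes at most $a_j1\{|s-t|<2/N_j\}$ to $\sum_{i\le n}f_i(s)f_i(t)$. For independent $s$ and $t$ drawn from either prior, the event $\{|s-t|<2/N_j\}$ has probability at most $12/N_j$. Splitting according to the last level at which this event occurs, we get, for $m=1,2$,

$$\mathbb P_0L_m^2=\mathbb P_{s,t}\exp\Big(\sigma^{-2}\sum\nolimits_{i\le n}f_i(s)f_i(t)\Big)\le C:=1+\sum\nolimits_j\frac{12}{N_j}\exp(A_j/\sigma^2)<\infty.$$

The Paley–Zygmund inequality gives $\mathbb P_0\{L_m\ge1/2\}\ge1/(4C)$. By independence,

$$\mathbb P_0\min(L_1,L_2)\ge1/(32C^2)\qquad\text{for every }n.$$

The left-hand side is a lower bound for the sum of the two error probabilities of any randomized test between the mixtures. If an estimator were consistent, comparing it with $1/2$ would give tests whose error probabilities tend to zero, by dominated convergence. That is a contradiction. $\square$

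> **Remark.** Theorem 3 has no general analogue for piecewise linear functions of two covariates. Take $F((x,x'),\theta)=(x'-|x-\theta|)^+$ on the unit square, and repeat each design point $(l/N_j,1/N_j)$ exactly $a_jN_j^2$ times. Reduction by sufficiency gives the model of Proposition 2. Wu's condition holds, but no estimator is consistent.
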